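# Targeted Maximum Likelihood Learning Where the Influence Function Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) and the one-step estimator are asymptotically equivalent, under standard conditions, when the efficient influence function is nonzero. That function vanishes at many hypotheses of interest, including no variable importance, no treatment effect heterogeneity, and the double null of mediation analysis. Wald intervals are generally considered invalid there.

We prove that the Wald interval of TMLE is nevertheless *valid at such points*, for general smooth scalar parameters, when the algorithm takes small steps and stops at the first root of its estimating equation. With $Z$ standard normal, the Wald statistic converges to $Z$ at regular points, to $Z/2$ at saddle points, and to $\max(Z,0)/2$ at quadratic minima. We assume a rate of $n^{-1/4}$ type and a condition on the shape of the initial error. At minima, an explicit tail bound removes the shape condition: the 95% interval is valid whenever the Hessian has condition number at most $10^{400}$.

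Built from the same initial estimator, the one-step interval has coverage tending to zero at these singular points whenever the plug-in bias dominates the standard error. The factor two also appears in the optimization, as the factor by which a likelihood step *overshoots* a nearby root at a saddle. All guarantees are pointwise in the true distribution.

## 1 Introduction

TMLE [2] debiases a plug-in estimate $\Psi(p_n^0)$ by moving the fitted distribution until the efficient influence function (EIF) $D$ has empirical mean zero. Li and Gan [1] study this procedure as an optimizer. They compare stopping rules, observe that a likelihood step can overshoot a root of the estimating equation, and suggest step-size control and root tracking as safeguards. Behind that program lies a statistical question: *when does the way TMLE is run decide whether its inference is right?* If the EIF is nonzero and the initial fit converges faster than $n^{-1/4}$, it typically does not. TMLE then agrees to first order with the one-step estimator $\Psi(p_n^0)+\mathbb P_nD(p_n^0)$, which needs no optimizer.

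We show that the answer changes at *singular* distributions, where the EIF vanishes. These are a long-standing obstacle in semiparametric inference. Known remedies evaluate two terms on separate samples [5], inflate the standard error [6], use a second-order influence function when one exists [7], or construct a new estimator or test [8, 9, 10]. Analyses of the TMLE algorithm exclude singular points through nondegeneracy assumptions [1, 4].

Our starting point is the approximation
$$\Psi(P)-\Psi(P_0)\approx-\tfrac1m\,P_0D(P).\tag{1}$$
At a regular point $m=1$, and (1) is the von Mises expansion. At a quadratic singularity $m=2$, and (1) is Euler's identity for homogeneous functions. The one-step estimator has $m=1$ built in, so at a singularity it reverses the sign of the bias instead of removing it. A solution $P^*$ of $\mathbb P_nD(P^*)=0$ does not need to know $m$, since its error is about $(\mathbb P_n-P_0)D(P^*)/m$. The difficulty is that the normalized function $D(P^*)$ need not have a limit, and it is selected by the same data that evaluate it. Controlling that selection requires an analysis of the optimization path.

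Two lines of work are closest to ours. For the variance of treatment effects in experiments, Sánchez-Becerra [10] regresses on a learned proxy, obtains a scaled chi-squared limit at rate $1/n$ under the null, and designs an interval for that limit. Hudson [8] attains the same rate for nonnegative dissimilarities using a Donsker class of directions and a bootstrap. Both concern minima. In finite dimensions, Wald statistics for a product of $m$ asymptotically normal estimates have null limit $\chi_1^2/m^2$ [11, 12, 13]. For quadratic forms, however, the classical limit depends on the spectrum and can be $\chi^2_k/4$ in dimension $k$ [12]. Our limits are dimension-free.

**Our contributions** The table summarizes the results, under the conditions of Section 4.

| True distribution | One-step Wald statistic | TMLE Wald statistic | TMLE error |
|---|---|---|---|
| Regular | $Z$ | $Z$ | $O_P(n^{-1/2})$ |
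| Saddle | diverges with the standardized plug-in bias | $Z/2$ | $o_P(n^{-3/4})$ |
| Quadratic minimum | diverges | $\max(Z,0)/2$ | $O_P(n^{-1})$ |

- **Necessity of Targeting.** No fixed multiple of the one-step correction works at both regular and singular points, and the usual requirement $\mathbb P_nD=o_P(n^{-1/2})$ is insufficient (Theorem 1).
- **Universal Limit Laws.** One algorithm and one interval cover all three rows, without knowing which row applies (Theorems 2 and 3). We assume nothing about the output of the algorithm.
- **Worst-case Coverage.** At minima, we bound the tail of the Wald statistic over all shapes of the initial error (Theorem 3). The bound leaves room for cross-fitting (Corollary 1).
- **Overshoot Law.** At saddles, we compute the overshoot ratio and identify when overshooting has probability tending to one (Theorem 4).

## 2 Preliminaries on Singular Parameters

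**Notation** The observations $O_1,\dots,O_n$ are i.i.d. from $P_0$, with density $p_0$ and empirical measure $\mathbb P_n$. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Let $\mathbb B$ be the Banach space of bounded measurable functions with $P_0$-mean zero, under the supremum norm. Write $\langle f,g\rangle=P_0fg$ and $\|f\|_2^2=\langle f,f\rangle$. We use $\lesssim$ and $\asymp$ for bounds up to constants, $\Rightarrow$ for convergence in distribution, and $\bar\Phi(x)=\mathbb P(Z>x)$.

**Plug-in estimation** The model is nonparametric and $\Psi$ is real-valued, with $\psi_0=\Psi(P_0)$. We index a density $p$ by its relative error $\delta=p/p_0-1\in\mathbb B$, and write $\Psi(p)$ or $\Psi(\delta)$ as convenient.

**Assumption 1** (Smoothness). *On a ball around $0$ in $\mathbb B$, the map $\Psi$ has Fréchet derivative $h\mapsto\langle G(\delta),h\rangle$, where $G(\delta)\in\mathbb B$. The map $G$ has a Fréchet derivative $H_\delta:\mathbb B\to\mathbb B$ that is Lipschitz in $\delta$ in operator norm.*

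The EIF and its plug-in variance are
$$D(\delta)=G(\delta)-\langle G(\delta),\delta\rangle,\qquad \sigma^2(\delta)=P_0\big[(1+\delta)D(\delta)^2\big].\tag{2}$$
The Hessian $H=H_0$ extends to a bounded self-adjoint operator on $L^2_0(P_0)$ (Lemma 1). Let $\Pi_A$ denote its spectral projection on $A\subset\mathbb R$.

**Definition 1** (Singular Points). *$P_0$ is* regular *if $\|G(0)\|_2>0$, and* singular *if $G(0)=0$. A singular point is* quadratic *if:*

*(i) $\mathcal R=H\mathbb B$ is closed and $\mathbb B=\ker H\oplus\mathcal R$;*

*(ii) every small $\delta$ can be written as $\nu+u$, where $u\in\mathcal R$, $\|u\|_\infty\lesssim\|\delta\|_\infty$, $G(\nu)=0$ and $\Psi(\nu)=\psi_0$.*

*It is a* quadratic minimum *if, in addition, the spectrum of $H$ on the complexification of $\mathcal R$ lies in an interval $[\lambda,\Lambda]\subset(0,\infty)$. We then put $\kappa=\Lambda/\lambda$.*

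This is the Morse–Bott condition: $\Psi$ is constant on a set of singular distributions and nondegenerate across it. Both $\ker H$ and $\mathcal R$ may be infinite-dimensional.

For the examples, let $O=(W,O')$ with covariates $W=(V,V')$, and let $Y$ be a bounded vector statistic. Put
$$\theta_P(W)=f(\mathbb E_P[Y\mid W]),\qquad \varphi_P=f'(\mathbb E_P[Y\mid W])\,(Y-\mathbb E_P[Y\mid W]),$$
where $f$ is smooth near the closure of the range of $\mathbb E_0[Y\mid W]$. Write $\varphi=\varphi_{P_0}$, and suppose that $\Sigma(W)=\mathbb E_0[\varphi\varphi^\top\mid W]$ has eigenvalues in $[v_-,v_+]\subset(0,\infty)$. Regression functions and, under positivity, conditional treatment effects have this form. Appendix F verifies both examples.

**Example 1** (Importance and Heterogeneity). For scalar $\theta$, let $\Psi(P)=\mathbb E_P\operatorname{Var}_P(\theta_P(W)\mid V)$. This covers the importance of $V'$ for prediction and the variance of the conditional treatment effect. If $\theta_{P_0}$ depends only on $V$, then $P_0$ is a quadratic minimum with $\kappa=v_+/v_-$.

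**Example 2** (Mediation). For $\theta=(\theta_1,\theta_2)$, let $\Psi(P)=\mathbb E_P[\theta_{1,P}(W)\theta_{2,P}(W)]$. The natural indirect effect through a binary mediator has this form. There $\theta_1$ is the effect of treatment on the mediator, and $\theta_2$ is the effect of the mediator on the treated outcome. If $\theta_{P_0}=0$, then $P_0$ is quadratic and $H$ has spectrum of both signs.

## 3 Warm-up: TMLE without Overshooting

We use either standard fluctuation, $p(\epsilon)=(1+\epsilon D(p))p$ or $p(\epsilon)\propto e^{\epsilon D(p)}p$.

**Definition 2** (Targeting Path). *For a step size $\eta>0$, the path $(p_n^t)_{t\ge0}$ starts at $p_n^0$ and satisfies $p_n^t=p_n^{k\eta}(t-k\eta)$ for $k\eta\le t\le(k+1)\eta$. Negative steps define it for $t<0$. For $\eta=0$, it solves $\partial_t\log p_n^t=D(p_n^t)$.*

The case $\eta=0$ is the universal least favorable submodel of van der Laan and Gruber [3], and $\eta>0$ is its small-step implementation. In the terms of [1], the following algorithm is TMLE with step-size control and root tracking.

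**Algorithm 1** Safeguarded TMLE

> **Input:** data, initial estimator $p_n^0$, step size $\eta_n\ge0$, tolerance $\gamma_n\ge0$.
> 1. Follow the targeting path in the direction given by the sign of $\mathbb P_nD(p_n^0)$.
> 2. Stop at the first $t=t^*$ for which $|\mathbb P_nD(p_n^t)|\le\gamma_n\,\sigma(p_n^t)/\sqrt n$.
> 3. Set $p_n^*=p_n^{t^*}$. If the rule is never met, let $p_n^*$ be the limit of the path.
>
> **Output:** $\hat\psi_n=\Psi(p_n^*)$ and the interval $\hat\psi_n\pm1.96\,\sigma(p_n^*)/\sqrt n$.

Throughout, $\eta_n\log n\to0$ and $\gamma_n\to0$. The Wald statistic is
$$T_n=\sqrt n\,(\hat\psi_n-\psi_0)/\sigma(p_n^*),\qquad 0/0:=0.$$
Our theorems include the assertion that the output is defined with probability tending to one.

## 4 Main Results

Put $\delta_t=p_n^t/p_0-1$, $\sigma_n=\sigma(p_n^0)$ and $\tau_t=G(\delta_t)/\|G(\delta_t)\|_2$. Inequalities imposed on the initial estimator are required to hold with probability tending to one, with nonrandom constants. Assumptions 1 and 2 are in force throughout. Assumption 3 is used where stated.

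**Assumption 2** (Initial Rate). *The estimator $p_n^0$ is independent of $O_1,\dots,O_n$, with $\|\delta_0\|_\infty=o_P(1)$ and $\|\delta_0\|_\infty\|\delta_0\|_2=o_P(n^{-1/2})$.*

**Assumption 3** (Singular Regime). *$P_0$ is singular and $\sqrt n\,\sigma_n\to\infty$ in probability. Moreover, either $P_0$ is quadratic or $\|\delta_0\|_2\lesssim\sigma_n$.*

At a singular point, $\sigma_n$ measures the initial error in the directions to which $\Psi$ is sensitive. The condition $\sqrt n\,\sigma_n\to\infty$ therefore says that the learner is slower than parametric in those directions.

### 4.1 Is a small score enough?

Let $B_n=\sqrt n(\Psi(p_n^0)-\psi_0)/\sigma_n$ be the standardized plug-in bias.

**Theorem 1** (Failure of Linear Corrections). *Let $P_0$ be regular and $m=1$, or let Assumption 3 hold and $m=2$. For fixed $\alpha$, put $\tilde\psi_\alpha=\Psi(p_n^0)+\alpha\,\mathbb P_nD(p_n^0)$. Then*
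$$\sqrt n\,(\tilde\psi_\alpha-\psi_0)/\sigma_n=(1-m\alpha)B_n+O_P(1).$$
*If $|B_n|\to\infty$ in probability, the corresponding Wald interval has coverage tending to zero unless $\alpha=1/m$. In the singular case, $\mathbb P_nD(p_n^0)=o_P(n^{-1/2})$, and $B_n\to\infty$ in probability whenever $P_0$ is a quadratic minimum.*

Thus the one-step interval ($\alpha=1$) fails at singular points. So does the untargeted interval ($\alpha=0$), although it already solves the estimating equation to order $o_P(n^{-1/2})$. This is why the tolerance in Algorithm 1 is relative to the current standard error.

### 4.2 Saddle points

**Definition 3** (Balance). *The initial estimator is* balanced *if $\|\Pi_{(0,\infty)}\tau_0\|_2\ge c_0$ and $\|\Pi_{(-\infty,0)}\tau_0\|_2\ge c_0$ for some $c_0>0$.*

**Theorem 2** (Normal Limits).

*(i) If $P_0$ is regular, then $\sqrt n(\hat\psi_n-\psi_0)=\mathbb G_nG(0)+o_P(1)$, $\sigma(p_n^*)\to\|G(0)\|_2$ in probability, and $T_n\Rightarrow Z$.*

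*(ii) If Assumption 3 holds and the initial estimator is balanced, then*
$$T_n\Rightarrow Z/2,\qquad \hat\psi_n-\psi_0=O_P(\sigma_n/\sqrt n)=o_P(n^{-3/4}).$$

*(iii) Let $\Psi=\vartheta_1\cdots\vartheta_m$ with $m\ge2$. Suppose that the $\vartheta_j$ satisfy Assumption 1, vanish at $P_0$, and have orthonormal EIFs there. Suppose also that $|\vartheta_j(p_n^0)|\asymp r_n$ for all $j$, where $\sqrt n\,r_n\to\infty$, and that the smallest of these values is at most $1-c_0$ times each of the others, for some $c_0>0$. Then $T_n\Rightarrow Z/m$.*

Part (i) is classical and is included for comparison. Part (ii) needs no spectral gap when $\|\delta_0\|_2\lesssim\sigma_n$, so it then applies at any singular point with an indefinite Hessian. Part (iii) shows that the divisor is the degree of the singularity.

**Remark 1.** For the natural indirect effect, $\Sigma=\operatorname{diag}(v_1,v_2)$. Balance then requires that each of $\|\sqrt{v_1}\,\hat\theta_2\pm\sqrt{v_2}\,\hat\theta_1\|_2$ be at least a fixed fraction of $\sigma_n$, where $\hat\theta=\theta_{p_n^0}$. It fails only if the two rescaled regression errors asymptotically coincide up to sign.

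### 4.3 Minima

At a saddle, the algorithm stops while the fitted EIF is still much larger than $n^{-1/2}$. At a minimum it continues until the EIF is of order $n^{-1/2}$, and sampling noise then influences which direction is reported. The next theorem quantifies the cost of this selection. Maxima are covered by changing the sign of $\Psi$.

**Theorem 3** (Validity at Minima). *Let $P_0$ be a quadratic minimum and let Assumption 3 hold. Then $\hat\psi_n-\psi_0$ and the length of the interval are $O_P(1/n)$. Moreover:*

*(i) For every $w>0$,*
$$\limsup_{n\to\infty}\mathbb P(|T_n|>w)\le\bar\Phi(2w)+\frac{e^{-2w^2}}{2\pi}\sqrt{\frac{\log\kappa}{2}\Big(\log\kappa+\frac1{8w^2}\Big)}.\tag{3}$$
*For $w=1.96$, the right side is below $0.05$ whenever $\kappa\le10^{400}$.*

*(ii) Suppose that for each $\zeta>0$ there is $c_\zeta>0$ with $\|\Pi_{[\lambda,\lambda+\zeta]}\tau_0\|_2\ge c_\zeta$. Then, with $Z_+=\max(Z,0)$,*
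$$T_n\Rightarrow Z_+/2,\qquad n(\hat\psi_n-\psi_0)\Rightarrow\lambda Z_+^2/2.$$

At singular points, statistics from different folds need not be asymptotically independent. The factor two absorbs this dependence.

**Corollary 1** (Cross-fitting). *Split $2n$ observations into halves, and run Algorithm 1 on each half with an initial estimator trained on the other. Let $\bar\psi$ and $\bar\sigma^2$ be the averages of the two estimates and the two plug-in variances. Under Theorem 2(i), $\bar\psi$ is efficient and $\bar\psi\pm1.96\,\bar\sigma/\sqrt{2n}$ has the nominal limiting coverage. Its asymptotic coverage is at least 95% if both folds satisfy the conditions of Theorem 2(ii), or those of Theorem 3(i) with $\kappa\le5000$.*

Some condition on the singularity is necessary.

**Proposition 1** (Failure at a Cusp). *Let $O=(A_1,A_2)$ be uniform on $\{\pm1\}^2$ and $\Psi(P)=(\mathbb E_PA_1)^2-(\mathbb E_PA_2)^3$. There are initial estimators satisfying Assumptions 2 and 3 for which Algorithm 1, with $\eta_n=\gamma_n=0$, has $T_n\to\infty$ in probability.*

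### 4.4 Overshooting by a factor of two

Let $p(\epsilon)$ be the exponential fluctuation of $p_n^0$, and let $\hat\epsilon$ maximize its likelihood. This is the first update of the unsafeguarded algorithm in [1]. Put $\beta_n=2(\Psi(p_n^0)-\psi_0)/\sigma_n^2$ and $\rho_n=\langle\tau_0,H\tau_0\rangle$.

**Theorem 4** (Overshoot Law). *Under Assumption 3, $\hat\epsilon=-\beta_n+o_P(1)$, and uniformly for bounded $\epsilon$,*
$$\mathbb P_nD(p(\epsilon))/\sigma_n^2=-(\beta_n+2\epsilon+\rho_n\epsilon^2)+o_P(1).\tag{4}$$
*Suppose that $|\beta_n|\ge c$ and $\rho_n\beta_n\le1-c$ for some $c>0$. Then, with probability tending to one, the estimating equation has a root $\epsilon^\dagger$ strictly between $0$ and $\hat\epsilon$, and*
$$\hat\epsilon/\epsilon^\dagger=1+\sqrt{1-\rho_n\beta_n}+o_P(1).$$

When the initial estimator is near the solution set, $\beta_n$ is small and the ratio is near two. The likelihood step then lands about as far beyond the root as it started before it.

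## 5 Proof Overview

*Proof Sketch of Theorems 1 and 4.* We prove (1) with an error that is negligible relative to the *fitted standard error*. Both theorems follow by Taylor expansion. □

*Proof Sketch of Theorem 2.* Given the initial estimator, the targeting path is deterministic, and the data choose only the stopping time. At a singular point the EIF evolves approximately by $e^{tH}$. Balance keeps it from collapsing, so the path crosses the level set $\{\Psi=\psi_0\}$ in bounded time. The stopping time concentrates at that crossing, and the central limit theorem applies to a single deterministic function. □

*Proof Sketch of Theorem 3.* The EIF decays exponentially, and the algorithm is unlikely to stop before its norm reaches order $n^{-1/2}$. From there on, a large Wald statistic forces a smooth Gaussian process to cross a high boundary. The crossing probability is controlled by the rotation of $\tau_t$. Rotation lowers the Rayleigh quotient $\langle\tau_t,H\tau_t\rangle$, which can fall by at most a factor $\kappa$. □

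## 6 Discussions

Reaching the root of the estimating equation supplies a correction that no fixed one-step formula can, because the right multiplier depends on the unknown degree of the singularity.

The results have limits. They are pointwise, and the intervals are conservative at singular points. For distributions that approach the singular set as $n$ grows, we make no coverage claim. Undercoverage near the boundary has been observed [14], and the method of [10] has one-sided uniformity guarantees that we do not establish. We use supremum-norm control and the plug-in variance, although a larger variance estimate only increases coverage. Unbalanced saddles, minima without a spectral gap, vector parameters, and the limit of the unsafeguarded iteration are not covered.

# Appendix

Appendix A collects the common estimates. Appendices B to E prove Theorems 1 to 4. Appendix F treats the examples, including a version that needs no covariate density estimate. Appendix G proves Proposition 1.

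## A Proof Preliminaries

We condition on $p_n^0$ and treat it as deterministic. This suffices because the hypotheses hold with deterministic rates on events of probability tending to one. A conclusion valid along every deterministic sequence holds uniformly over those events.

Below, $q$ ranges over $\{2,\infty\}$ and $\|\delta\|_\infty$ is small. From (2),
$$\sigma(\delta)=(1+O(\|\delta\|_\infty))\,\|G(\delta)\|_2.\tag{A.1}$$

**Lemma 1** (Krein–Lax [15]). *Let $A$ be a bounded operator on a closed subspace of $\mathbb B$, symmetric for $\langle\cdot,\cdot\rangle$, with spectral radius $r$. Then $\|Ah\|_2\le r\|h\|_2$.*

*Proof.* Symmetry gives $\|Ah\|_2^2\le\|h\|_2\|A^2h\|_2$. Iterating yields $\|Ah\|_2\le\|h\|_2^{1-2^{-k}}\|A^{2^k}h\|_\infty^{2^{-k}}$. Let $k\to\infty$. □

Each $H_\delta$ represents a second derivative and is therefore symmetric. Hence
$$\|Hh\|_q\lesssim\|h\|_q,\qquad\|(H_\delta-H)h\|_q\lesssim\|\delta\|_\infty\|h\|_q.\tag{A.2}$$
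At a singular point, integration gives $\|G(\delta)-H\delta\|_q\lesssim\|\delta\|_\infty\|\delta\|_q$ and $\|G(\delta)\|_q\lesssim\|\delta\|_q$.

Since $P_0D(\delta)=-\langle G(\delta),\delta\rangle$, the error in (1) is measured by
$$\Delta_m(\delta)=m(\Psi(\delta)-\psi_0)-\langle G(\delta),\delta\rangle.$$

**Lemma 2** (Euler Identity). *Write $G=G(\delta)$.*

*(i) At any $P_0$, $|\Delta_1(\delta)|\lesssim\|\delta\|_2^2$.*

*(ii) At a singular point, $|\Psi(\delta)-\psi_0|\lesssim\|\delta\|_2^2$ and $|\Delta_2(\delta)|\lesssim\|\delta\|_\infty\|\delta\|_2^2$.*

*(iii) At a quadratic point, with $\delta=\nu+u$ as in Definition 1, we have $\|u\|_q\asymp\|G\|_q$ and*
$$\|G-Hu\|_q\lesssim\|\delta\|_\infty\|G\|_q,\qquad|2(\Psi(\delta)-\psi_0)-\langle u,Hu\rangle|\lesssim\|\delta\|_\infty\|G\|_2^2.$$

*(iv) If $P_0$ is quadratic, or if $P_0$ is singular and $\|\delta\|_2\lesssim\|G\|_2$, then*
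$$|\Psi(\delta)-\psi_0|\lesssim\|G\|_2^2,\qquad|\Delta_2(\delta)|\lesssim\|\delta\|_\infty\|\delta\|_2\|G\|_2.$$

*Proof.* Let $F(s)=\Psi(s\delta)$, so that $F''(s)=\langle H_{s\delta}\delta,\delta\rangle$. Taylor's formula gives
$$\Delta_1=-\int_0^1sF''(s)\,ds,\qquad\Delta_2=F'(0)+\int_0^1(1-2s)\big(F''(s)-F''(0)\big)\,ds.$$
Together with (A.2), this proves (i) and (ii).

At a quadratic point, $H$ is a bijection of $\mathcal R$. Its inverse is bounded in both norms, by the open mapping theorem and Lemma 1. Expanding around $\nu$ gives
$$G=\int_0^1H_{\nu+su}u\,ds,\qquad\Psi(\delta)-\psi_0=\int_0^1(1-s)\langle H_{\nu+su}u,u\rangle\,ds.$$
Now (A.2) gives (iii). It follows that $\|u\|_q+\|\nu\|_q\lesssim\|\delta\|_q$.

The second case of (iv) follows from (ii). In the quadratic case, (iii) gives the first bound and reduces the second to a bound on
$$\langle G,\nu\rangle=\langle G-Hu,\nu\rangle+\langle u,H\nu\rangle.$$
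The first term is controlled by (iii). For the second, $\|H\nu\|_2=\|H\nu-G(\nu)\|_2\lesssim\|\delta\|_\infty\|\delta\|_2$. □

From now on, $G_t=G(\delta_t)$ and $g_n=\|G_0\|_2$. Note that $G_0$ refers to the initial estimator, whereas $G(0)$ refers to the truth.

**Lemma 3** (Path Dynamics). *Suppose that $\omega=\eta_n+\sup_{t\in I}\|\delta_t\|_\infty$ is small on an interval $I\ni0$. Away from the mesh points,*
$$\|\dot\delta_t-G_t\|_q+\|\dot G_t-HG_t\|_q\lesssim\omega\|G_t\|_q,\qquad\partial_t\Psi(\delta_t)=(1+O(\omega))\|G_t\|_2^2.$$
*Consequently $\|\dot\tau_t\|_2\lesssim1$. For bounded $|s|$ and $t,t+s\in I$, we also have $\|G_{t+s}\|_q\asymp\|G_t\|_q$ and $\|G_{t+s}-e^{sH}G_t\|_q\lesssim\omega\|G_t\|_q$.*

*Proof.* Let $t'$ be the last mesh point passed. For all three kinds of path,
$$\dot\delta_t=(1+\delta_a)\big(G_b-\langle G_b,\delta_a\rangle\big).$$
Here $(a,b)=(t,t)$ if $\eta_n=0$, $(a,b)=(t',t')$ for the linear fluctuation, and $(a,b)=(t,t')$ for the exponential one. Thus $\|\dot\delta_t-G_b\|_q\lesssim\omega\|G_b\|_q$. Integrating $\dot G_t=H_{\delta_t}\dot\delta_t$ over part of one step gives $\|G_t-G_b\|_q\lesssim\eta_n\|G_b\|_q$. The displayed claims follow from (A.2) and the chain rule, and the rest from Gronwall's inequality. □

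The vector field for $\eta_n=0$ is Lipschitz on a ball in $\mathbb B$. In every case, therefore, the path can be continued for as long as $\|\delta_t\|_\infty$ stays small.

**Lemma 4** (Maximal Inequality). *For a deterministic, continuous, piecewise $C^1$ curve $(f_t)_{t\in I}$ in $\mathbb B$ and $t_0\in I$,*
$$\Big(\mathbb E\sup_{t\in I}|\mathbb G_n(f_t-f_{t_0})|^2\Big)^{1/2}\le\int_I\|\dot f_t\|_2\,dt.$$

*Proof.* The supremum is at most $\int_I|\mathbb G_n\dot f_t|\,dt$. Apply Minkowski's inequality. □

Finally, define
$$X_n(t)=\mathbb G_n\tau_t,\qquad h_t=\frac{m\sqrt n\,(\Psi(\delta_t)-\psi_0)}{\|G_t\|_2},\qquad U_n(t)=\frac{\sqrt n\,\mathbb P_nD(\delta_t)}{\|G_t\|_2}.$$
By (2), we have the exact identity
$$U_n(t)=X_n(t)-h_t+\sqrt n\,\Delta_m(\delta_t)/\|G_t\|_2.\tag{A.3}$$
Algorithm 1 stops no later than the first zero of $U_n$. If $\omega\to0$ and $t^*$ is finite, then (A.1) gives $U_n(t^*)=o(1)$ and $mT_n=(1+o(1))h_{t^*}$.

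## B Proof of Theorem 1

By (2),
$$\sqrt n\,\mathbb P_nD(\delta_0)=\mathbb G_nG_0-m\sigma_nB_n+\sqrt n\,\Delta_m(\delta_0).$$
The first term is $O_P(\sigma_n)$. The last is $o(\sigma_n)$, by Lemma 2(i) or (iv) and Assumption 2. This proves the expansion and the coverage statement.

In the singular case, $|\sigma_nB_n|\lesssim\sqrt n\|\delta_0\|_2^2\to0$ and $\sigma_n\to0$. Hence $\mathbb P_nD(\delta_0)=o_P(n^{-1/2})$.

At a quadratic minimum, apply Lemma 1 to $H-(\lambda+\Lambda)/2$ on $\mathcal R$. It gives
$$\lambda\le H\le\Lambda\quad\text{on the $L^2$ closure of }\mathcal R.\tag{B.1}$$
Lemma 2(iii) then yields $B_n\gtrsim\sqrt n\,\sigma_n\to\infty$. □

## C Proof of Theorem 2

**Lemma 5** (Crossing). *Let the path be defined on intervals $I_n\ni0$ of length $\ell_n$, with $\omega\to0$ and $L_n:=\sqrt n\,g_n\ell_n\to\infty$. Suppose that, uniformly on $I_n$,*
$$\|G_t\|_2\asymp g_n,\quad\|\dot\tau_t\|_2\lesssim1/\ell_n,\quad\|\tau_t\|_\infty=o(\sqrt n),\quad\Delta_m(\delta_t)=o(g_n/\sqrt n).$$
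*Suppose also that $\Psi(\delta_{t^\circ})=\psi_0$ at some $t^\circ\in I_n$ whose distance from the endpoints is $\gtrsim\ell_n$. Then $t^*\in I_n$ with probability tending to one, and $mT_n=X_n(t^\circ)+o_P(1)\Rightarrow Z$.*

*Proof.* By Lemma 3, $h_t$ has the sign of $t-t^\circ$ and $|h_t|\gtrsim L_n|t-t^\circ|/\ell_n$. By Lemma 4, $\sup_{I_n}|X_n|=O_P(1)$.

Let $J_n=\{t:|t-t^\circ|<\ell_nL_n^{-1/2}\}$. By (A.3), with probability tending to one, $|U_n(t)|>1$ and $U_n(t)$ has the sign of $t^\circ-t$ throughout $I_n\setminus J_n$. On this event, an algorithm starting outside $J_n$ moves towards it and cannot stop before entering it. Nor can the algorithm leave $J_n$ without meeting a zero of $U_n$. Thus $t^*\in J_n$.

Lemma 4 on $J_n$ gives $X_n(t^*)-X_n(t^\circ)=O_P(L_n^{-1/2})$. Hence $h_{t^*}=X_n(t^\circ)+o_P(1)$. The function $\tau_{t^\circ}$ is deterministic, has variance one, and has supremum norm $o(\sqrt n)$. Lindeberg's theorem completes the proof. □

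*Proof of (i).* Since $\|\delta_0\|_2=o(n^{-1/4})$, we can choose $\ell_n$ with $\max(\|\delta_0\|_2,n^{-1/2})\ll\ell_n\ll n^{-1/4}$. Take $I_n=[-\ell_n/2,\ell_n/2]$.

On this interval, $\|\delta_t-\delta_0\|_\infty\lesssim\ell_n$. Therefore $G_t\to G(0)$ uniformly and $|\Delta_1(\delta_t)|\lesssim\ell_n^2=o(n^{-1/2})$. Also $\partial_t\Psi(\delta_t)\asymp1$ and $|\Psi(\delta_0)-\psi_0|\lesssim\|\delta_0\|_2$, so there is a crossing $t^\circ=o(\ell_n)$. Lemma 5 applies with $m=1$. The remaining claims follow from $\tau_{t^\circ}\to G(0)/\|G(0)\|_2$ and (A.1). □

*Proof of (ii).* By Lemma 2(iv), $|\Psi(\delta_0)-\psi_0|\le C_1g_n^2$ for a constant $C_1>0$. Take $I_n=[-S,S]$ with $S=16C_1/c_0^2$.

While the path remains in a small ball, Lemma 3 gives $\|G_t\|_q\asymp\|G_0\|_q\lesssim\|\delta_0\|_q$. Integrating gives $\|\delta_t\|_q\lesssim\|\delta_0\|_q$. So the path exists on all of $I_n$, and $\omega\to0$.

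Lemma 2(iv) applies throughout $I_n$, under either alternative in Assumption 3. It yields $\Delta_2(\delta_t)=o(g_n/\sqrt n)$. Moreover, $\|\tau_t\|_\infty\lesssim\|\delta_0\|_\infty/g_n=o(\sqrt n)$.

Balance and the spectral theorem give $\|e^{tH}G_0\|_2\ge c_0g_n$ for every real $t$. By Lemma 3, for large $n$ and all $t\in I_n$,
$$\|G_t\|_2\ge c_0g_n/2,\qquad\partial_t\Psi(\delta_t)\ge c_0^2g_n^2/8.$$
Hence there is a crossing with $|t^\circ|\le S/2$, and Lemma 5 applies with $m=2$. The rate follows from $\sigma(p_n^*)\asymp g_n\lesssim\|\delta_0\|_2=o(n^{-1/4})$. □

*Proof of (iii).* Write $r=r_n$ and note that $r\lesssim\|\delta_0\|_2$. Let $G^{(j)}$ be the gradient of $\vartheta_j$, so that $G=\sum_j\big(\prod_{i\ne j}\vartheta_i\big)G^{(j)}$. Put $x_j(s)=\vartheta_j(\delta_{sr^{2-m}})/r$ and $F(x)=\prod_jx_j$.

While $s$ and $x$ are bounded, $\|G_t\|_\infty\lesssim r^{m-1}$ and $\|\delta_t-\delta_0\|_\infty\lesssim r$. Lemma 3 and orthonormality then give
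$$x'=\nabla F(x)+o(1),\qquad\|G_t\|_2=r^{m-1}\big(|\nabla F(x)|+o(1)\big).$$

It suffices to argue along subsequences on which $x(0)$ converges. The limiting flow conserves every difference $x_i^2-x_j^2$. In the direction of decreasing $|F|$, the coordinate of smallest modulus therefore crosses zero in finite time, with nonzero speed, while the others stay away from zero. Let $I_n$ run from $0$ to slightly beyond this rescaled time. Continuous dependence supplies the crossing $t^\circ$.

We have $\ell_n\asymp r^{2-m}$, $\|G_t\|_2\asymp r^{m-1}$, $\|\tau_t\|_\infty\lesssim1$ and $L_n\asymp\sqrt n\,r$. The product rule bounds the operator norm of $H_{\delta_t}$ by $O(r^{m-2})$, so $\|\dot\tau_t\|_2\lesssim1/\ell_n$. Finally, Lemma 2(i) for each factor gives
$$\Delta_m=\sum_j\Big(\prod_{i\ne j}\vartheta_i\Big)\big(\vartheta_j-\langle G^{(j)},\delta_t\rangle\big)=O(r^{m-1}\|\delta_0\|_2^2)=o(g_n/\sqrt n).$$
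Lemma 5 applies. □

## D Proof of Theorem 3 and Corollary 1

Take $m=2$. We study the half of the path along which $\Psi$ decreases, and reverse time so that it is indexed by $t\ge0$. Then $\dot G_t=-HG_t+O(\omega\|G_t\|_q)$ in both norms. Step 2 shows that the algorithm selects this half with high probability.

**Step 1: the path stays near the truth.** Let $\Pi$ be the projection onto $\mathcal R$ along $\ker H$. It commutes with $H$. It is symmetric because $\ker H\perp\mathcal R$, and hence it is bounded in both norms.

By Lemma 2(iii), $y_t=\Pi G_t$ satisfies $\|G_t-y_t\|_q\lesssim\omega\|G_t\|_q$. Therefore $\dot y_t=-Hy_t+O(\omega\|y_t\|_q)$. The spectral assumption and (B.1) give $\|e^{-tH}y\|_q\lesssim e^{-\lambda t/2}\|y\|_q$ for $y\in\mathcal R$. While $\omega$ is small, variation of constants and Gronwall's inequality yield
$$\|G_t\|_q\lesssim e^{-\lambda t/4}\|G_0\|_q,\qquad\text{and hence}\qquad\|\delta_t\|_q\lesssim\|\delta_0\|_q.$$
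The constants do not depend on $t$. So the path exists for all $t\ge0$, and $\omega\to0$ on this half-line. The path converges in $\mathbb B$ to a point with $G=0$, where $\Psi=\psi_0$ by Lemma 2(iv). In particular, $T_n=0$ if $t^*=\infty$.

Put $N_t=\sqrt n\|G_t\|_2$ and $a_t=\langle\tau_t,H\tau_t\rangle$, with $N_\infty=h_\infty=0$. By Lemmas 2 and 3, (A.3) and (B.1), the following hold uniformly in $t\ge0$, with deterministic error terms:
$$U_n(t)=X_n(t)-h_t+o(1),\qquad\partial_t\log N_t=-a_t+o(1)\le-\lambda/2,\tag{D.1}$$
$$(1-o(1))N_t/\Lambda\le h_t\le(1+o(1))N_t/\lambda.\tag{D.2}$$

**Step 2: the algorithm does not stop early.** Fix a large $M$. Since $N_0\to\infty$, there is a unique $t_M$ with $N_{t_M}=M$.

On $[t_M-j-1,t_M-j]\cap[0,\infty)$, we have $N_t\ge Me^{\lambda j/2}$, and Lemma 4 gives $\mathbb E\sup X_n^2\lesssim1$. By Chebyshev's inequality and summation over $j\ge0$,
$$\mathbb P\big(|X_n(t)|\le N_t/(2\Lambda)\text{ for all }t\in[0,t_M]\big)\ge1-C/M^2,$$
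where $C$ does not depend on $M$. On this event, $U_n\le-M/(3\Lambda)$ on $[0,t_M]$ for large $n$. So the algorithm follows the chosen half of the path, and $t^*>t_M$.

Thus $N_{t^*}=O_P(1)$. Since $n(\hat\psi_n-\psi_0)=h_{t^*}N_{t^*}/2$, both $O_P(1/n)$ claims follow.

**Step 3: a Gaussian limit.** Let $\mu_n$ be the spectral measure of the unit vector $y_{t_M}/\|y_{t_M}\|_2$. It is supported on $[\lambda,\Lambda]$. Every subsequence has a further subsequence along which $\mu_n$ converges weakly to some $\mu$, and we work along one of these. Let $K(s)=\int e^{-sx}\mu(dx)$.

By Lemma 3, uniformly for $s,s'$ in any fixed interval $[0,S]$,
$$N_{t_M+s}\to N(s):=M\sqrt{K(2s)},\qquad\langle\tau_{t_M+s},\tau_{t_M+s'}\rangle\to\frac{K(s+s')}{\sqrt{K(2s)K(2s')}}.$$
On this window, $\|\tau_t\|_\infty/\sqrt n=\|G_t\|_\infty/N_t\to0$. Lindeberg's theorem therefore gives convergence of the finite-dimensional distributions of $X_n(t_M+\cdot)$. The bound $\mathbb E\int_0^S\dot X_n(t_M+s)^2ds\lesssim S$ gives tightness in $C[0,S]$.

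The limit $X$ is a centered Gaussian process with unit variance. Its covariance is analytic, so it has smooth paths. Let $a(s)$ and $v(s)$ be the mean and variance of the probability measure proportional to $e^{-2sx}\mu(dx)$. Differentiation gives
$$(\log N)'=-a,\qquad a'=-2v,\qquad\operatorname{Var}X'(s)=v(s).\tag{D.3}$$
Also, $X'(s)$ is independent of $X(s)$, because the variance of $X$ is constant.

**Step 4: proof of (i).** Fix $0<c<2w$ and take $M>c\Lambda$. Define $s_0$ by $N(s_0)=c\lambda$, and put $b(s)=\max(c,N(s)/\Lambda)$. The boundary $b$ is nonincreasing, and $b(s_0)=c$.

Suppose that $t^*>t_M$ and $|T_n|>w$. Then $t^*$ is finite and $h_{t^*}\ge2w-o(1)$. By (D.2), $N_{t^*}\ge2w\lambda-o(1)$, so $t^*-t_M\le s_0$ for large $n$. By (D.1) and (D.2), $X_n(t^*)\ge b(t^*-t_M)-o(1)$. The portmanteau theorem now gives
$$\limsup\mathbb P(|T_n|>w)\le C/M^2+\mathbb P\Big(\max_{[0,s_0]}(X-b)\ge0\Big).\tag{D.4}$$

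We bound the last term by Rice's upcrossing method, as used in [16]. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\zeta]$ and to $1$ on $[0,\infty)$. Since $b'\le0$,
$$\mathbf 1\Big\{\max_{[0,s_0]}(X-b)\ge0\Big\}\le\chi(X(s_0)-c)+\int_0^{s_0}\chi'(X-b)\,(-X')_+\,ds.$$
Take expectations, use the independence of $X(s)$ and $X'(s)$, and let $\zeta\downarrow0$. This gives
$$\mathbb P\Big(\max_{[0,s_0]}(X-b)\ge0\Big)\le\bar\Phi(c)+\frac1{2\pi}\int_0^{s_0}e^{-b^2/2}\sqrt v\,ds.\tag{D.5}$$

By (D.3) and $\lambda\le a\le\Lambda$,
$$\int_0^{s_0}\frac va\,ds=\frac12\log\frac{a(0)}{a(s_0)}\le\frac{\log\kappa}2.$$
The substitution $z=N(s)$ gives
$$\int_0^{s_0}a\,e^{-b^2}ds=\int_{c\lambda}^Me^{-\max(c,z/\Lambda)^2}\frac{dz}z\le e^{-c^2}\log\kappa+\int_c^\infty e^{-z^2}\frac{dz}z\le e^{-c^2}\Big(\log\kappa+\frac1{2c^2}\Big).$$
By Cauchy–Schwarz, the integral in (D.5) is at most the square root of the product of these two bounds. That product depends on neither $\mu$ nor $M$, so the resulting bound in (D.4) holds along the full sequence. Letting $M\to\infty$ and $c\uparrow2w$ proves (3). At $w=1.96$ and $\kappa=10^{400}$, its right side is less than $0.048$.

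**Step 5: proof of (ii).** Fix $\zeta>0$. The normalized vector $e^{-tH}\tau_0$ has spectral mass at most $c_\zeta^{-2}e^{-2\zeta t}$ above $\lambda+2\zeta$. By Lemma 3, there is therefore a fixed $t_1$ with $a_{t_1}\le\lambda+3\zeta+o(1)$.

Lemma 3 also gives $\dot\tau_t=-(H-a_t)\tau_t+O(\omega)$ in $L^2$, so
$$\dot a_t=-2\|(H-a_t)\tau_t\|_2^2+O(\omega)\le C\omega.$$
Now $t_M\to\infty$ and $t_M\lesssim\log N_0$. Moreover $\omega\log N_0\to0$, because $\eta_n\log n\to0$ and $\|\delta_0\|_\infty N_0\lesssim\sqrt n\|\delta_0\|_\infty\|\delta_0\|_2\to0$. Since $\zeta$ is arbitrary, $\limsup a_{t_M}\le\lambda$. Hence $\mu$ is the point mass at $\lambda$, and $X$ is constant in time.

Put $Z_n=X_n(t_M)$, so that $Z_n\Rightarrow Z$. By Step 3 and Lemma 2(iii), uniformly for $t=t_M+s$ with $0\le s\le S$,
$$X_n(t)=Z_n+o_P(1),\qquad h_t=N_t/\lambda+o(1)=(M/\lambda)e^{-\lambda s}+o(1).$$

Work on the event of Step 2. If the algorithm stops in this window, then $h_{t^*}=(Z_n)_++o_P(1)$ and $N_{t^*}=\lambda h_{t^*}+o(1)$. Otherwise $U_n(t_M+S)<0$, and each of $(Z_n)_+$, $h_{t^*}$ and $N_{t^*}/\lambda$ is at most $(M/\lambda)e^{-\lambda S}+o_P(1)$.

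Letting $n\to\infty$, then $S\to\infty$, then $M\to\infty$ gives $(h_{t^*},N_{t^*})\Rightarrow(Z_+,\lambda Z_+)$. Both limits in (ii) follow. □

*Proof of Corollary 1.* The regular case follows by averaging the two linear expansions. In general, let $T^{(j)}$ and $\sigma^{(j)}$ be the Wald statistic and plug-in standard deviation of fold $j$. Then
$$\frac{\sqrt{2n}\,|\bar\psi-\psi_0|}{\bar\sigma}=\frac{|\sigma^{(1)}T^{(1)}+\sigma^{(2)}T^{(2)}|}{\sqrt{(\sigma^{(1)})^2+(\sigma^{(2)})^2}}\le\sqrt2\max_j|T^{(j)}|.$$
Apply a union bound with $w=1.96/\sqrt2$. Under Theorem 2(ii), the limiting error probability is at most $4\bar\Phi(2w)<0.012$. Under Theorem 3, it is at most twice the right side of (3), which is below $0.047$ for $\kappa\le5000$. □

## E Proof of Theorem 4

Lemma 2(iv) shows that $\beta_n$ is bounded. Let $\delta(\epsilon)$ index $p(\epsilon)$. It satisfies $\delta'=(1+\delta)(G_0-\langle G_0,\delta\rangle)$. Hence, uniformly for bounded $\epsilon$, we have $\|\delta(\epsilon)\|_q\lesssim\|\delta_0\|_q$ and $\delta'(\epsilon)=G_0+o(g_n)$ in $L^2$. By (A.2),
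$$G(\delta(\epsilon))=G_0+\epsilon HG_0+o(g_n),\qquad2\big(\Psi(\delta(\epsilon))-\psi_0\big)=g_n^2\big(\beta_n+2\epsilon+\rho_n\epsilon^2+o(1)\big).$$

Lemma 2(ii) or (iv), together with $\sqrt n\,g_n\to\infty$, gives $\Delta_2(\delta(\epsilon))=o(g_n^2)$. Lemma 4 gives $\sup_\epsilon|\mathbb P_nG(\delta(\epsilon))|=O_P(g_n/\sqrt n)=o_P(g_n^2)$. Substituting these estimates in (2) proves (4).

The average log-likelihood is concave in $\epsilon$, with derivative
$$\mathbb P_nG_0-\langle G_0,\delta(\epsilon)\rangle=-g_n^2\big(\beta_n+\epsilon+o_P(1)\big).$$
Therefore $\hat\epsilon=-\beta_n+o_P(1)$.

The polynomial in (4) has the root $-\beta_n/(1+\sqrt{1-\rho_n\beta_n})$, where its derivative is at least $2\sqrt c$ in absolute value. By continuity, the estimating equation has a root within $o_P(1)$ of it, with probability tending to one. The remaining claims follow because $|\beta_n|\ge c$. □

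## F Verification of the Examples

Fix versions of the conditional laws of $V'$ given $V$ and of $O'$ given $W$. With $\bar\theta_P=\mathbb E_P[\theta_P\mid V]$, the two EIFs are
$$2(\theta_P-\bar\theta_P)\varphi_P+(\theta_P-\bar\theta_P)^2-\Psi(P)$$
and
$$\theta_{2,P}\varphi_{1,P}+\theta_{1,P}\varphi_{2,P}+\theta_{1,P}\theta_{2,P}-\Psi(P).$$
Conditional expectations have the form $\mathbb E_P[\,\cdot\mid W]=\mathbb E_0[(1+\delta)\,\cdot\mid W]/\mathbb E_0[1+\delta\mid W]$, and likewise given $V$. So $G=D-P_0D$ is built from bounded linear maps, products, quotients with denominators near one, and smooth compositions. Assumption 1 follows.

In Example 1, put $Qe=e-\mathbb E_0[e\mid V]$ and $A=2I$. In Example 2, put $Q=I$ and let $A$ exchange the two coordinates. Let $\mathcal F$ be the range of $Q$ on bounded functions of $W$ of the same dimension as $\theta$. Define
$$Jh=Q\,\mathbb E_0[\varphi h\mid W],\qquad J^*e=e^\top\varphi.$$
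The map $\delta\mapsto Q\theta_P\in\mathcal F$ vanishes at $0$ and has derivative $J$ there. Wherever it vanishes, $G=0$ and $\Psi=0$. Linearizing the EIFs gives $H=J^*AJ$, and we have $JJ^*=Q\Sigma$.

In Example 2, $Q\Sigma=\Sigma$ is invertible pointwise. In Example 1, take a complex $z\notin[v_-,v_+]$. The equation $(Q\Sigma-z)e=k$ has the unique solution in the complexification of $\mathcal F$
$$e=\frac{k+c(V)}{\Sigma-z},\qquad c(V)=-\frac{\mathbb E_0[k/(\Sigma-z)\mid V]}{\mathbb E_0[1/(\Sigma-z)\mid V]}.\tag{F.1}$$
The last denominator is bounded away from zero, because either the real or the imaginary part of $1/(\Sigma-z)$ has a fixed sign and is bounded away from zero. So the spectrum of $Q\Sigma$ lies in $[v_-,v_+]$.

In both examples $JJ^*$ is thus invertible. It follows that $\mathcal R=J^*\mathcal F$ is closed, $\ker H=\ker J$, and $\mathbb B=\ker H\oplus\mathcal R$. The implicit function theorem gives $e\in\mathcal F$, with $\|e\|_\infty\lesssim\|\delta\|_\infty$, such that $Q\theta$ vanishes at $\nu=\delta-J^*e$. Hence $P_0$ is quadratic.

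On $\mathcal R$, the operator $H$ is similar to $AQ\Sigma$. In Example 1, this gives $[\lambda,\Lambda]=[2v_-,2v_+]$. In Example 2, $\det(A\Sigma)<0$, so both signs occur.

If $\Sigma=\operatorname{diag}(v_1,v_2)$ in Example 2, then $H$ acts as $\sqrt{v_1v_2}\,A$ in the isometric coordinates $(\sqrt{v_1}e_1,\sqrt{v_2}e_2)$. Since $G_0=\hat\theta_2\varphi_1+\hat\theta_1\varphi_2+o(g_n)$ in $L^2$, Remark 1 follows.

**Corollary 2** (Empirical Covariates). *Consider the singular point of Example 2, or that of Example 1 with $V$ constant. Let $p_n^0$ combine the empirical law of $W_1,\dots,W_n$ with an independently estimated conditional law. Fluctuate only the conditional law, with score $D-\mathbb E_P[D\mid W]$. Let $\tilde P_0$ combine the empirical covariate law with the true conditional law. Then Theorems 2(ii) and 3 hold when their conditions on the initial error are read relative to $\tilde P_0$.*

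*Proof.* Condition also on $W_1,\dots,W_n$. The law $\tilde P_0$ is singular of the same type, with $\Psi(\tilde P_0)=0$. The constants above do not depend on the covariate law. This includes the resolvent bound from (F.1), and hence the bound on $e^{-tH}$. So the deterministic estimates hold uniformly in $n$.

The observations are now independent with average law $\tilde P_0$, which suffices for Lemma 4 and Lindeberg's theorem. Elements of $\mathcal R$ have conditional mean zero given $W$. Lemma 2(iii) therefore gives $\|\mathbb E_0[G_t\mid W]\|_q\lesssim\omega\|G_t\|_q$. Conditional centering thus preserves Lemma 3 and changes the covariances of $X_n$ by $o(1)$. The remaining arguments are unchanged. □

## G Proof of Proposition 1

Write $x=\mathbb E_PA_1$ and $y=\mathbb E_PA_2$, so that $D=2x(A_1-x)-3y^2(A_2-y)$. Start from independent coordinates with $x=y=r:=n^{-0.3}$. Then $\|\delta_0\|_q\asymp\sigma_n\asymp r$, so Assumptions 2 and 3 hold.

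The path preserves independence. In reversed time,
$$\dot x=-2x(1-x^2),\qquad\dot y=3y^2(1-y^2).$$
Thus $x$ falls to $r^{3/2}$ in time $O(\log n)$, during which $y=r(1+o(1))$. Since $r^{3/2}\gg n^{-1/2}$, uniformly on this stretch
$$\mathbb P_nD=-2x^2(1+o_P(1))+3r^3(1+o_P(1)).$$

With probability tending to one, this is negative at the start and positive at the end. The first root therefore has $x^2=(3/2+o_P(1))r^3$. At that root, $\Psi=(1/2+o_P(1))r^3$ and $\sigma=(\sqrt6+o_P(1))r^{3/2}$. Hence
$$T_n=\frac{1+o_P(1)}{2\sqrt6}\,n^{0.05}\to\infty.\qquad\square$$
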